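# Sharp Limits of Minimax Backdoor Unlearning via Decoy Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax backdoor unlearning trains a model against the worst shared additive trigger of bounded norm. We ask how large the norm bound can be before no model, on any dataset, does appreciably better than guessing. For $K$ balanced classes in the unit ball of $\mathbb R^d$ and triggers of norm at most $R\ge1$, let $A$ be the best robust accuracy over all datasets and models. We prove that, up to absolute constants,
$$\log(KA)\asymp\min\Big\{\log\Big(1+\frac{\sqrt K}{R}\Big),\ \frac{\sqrt{d\log(4+K/d)}}{R},\ \frac dR\Big\}.$$
For $d\ge K$ we also find the leading constant: as $K,R\to\infty$,
$$A-\frac1K\sim\frac{1+\sqrt{1+4R^2/K}}{2R^2}.$$
The asymptotically optimal trigger is a sum of geometrically many clean inputs from each class, and it needs no access to the model. The matching defense is a quadratic classifier. We also determine the order of the best cross-entropy gain, and the exact ceiling on accuracy over all norms.

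## 1 Introduction

A backdoored model misclassifies inputs to which a fixed trigger has been added. Zeng et al. (2022) remove backdoors by minimizing the loss on clean data under the worst trigger of norm at most $C_\delta$. The defender does not know the size of the planted trigger, so $C_\delta$ must be guessed. In their experiments, enlarging it barely changes clean accuracy, and they recommend a large value.

Such advice would be untenable for per-input perturbations, where a budget equal to the radius of the data sends every input to the same point. A shared trigger is much weaker. It cannot cancel an input that it has not seen, and a random trigger of norm $C_\delta$ moves a given unit feature by only about $C_\delta/\sqrt d$. One might therefore hope that suitable data and a rich enough model tolerate a budget that grows with the dimension. This raises our question:

*How large can the norm bound be before the minimax has nothing left to optimize, even with the most favorable data and an unrestricted model?*

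We answer it for every number of classes and every dimension. For small $\varepsilon$, the best robust accuracy falls to $(1+\varepsilon)/K$ when the budget, in units of the data radius, reaches order
$$\varepsilon^{-1}\sqrt{\min\{K,\ d\log(4+K/d),\ d^2\}}.$$
For image data, where $d\ge K$, this threshold depends on the number of classes and not on the dimension.

Our attacks are trigger distributions that nearly dominate their own convolution with every class. In high dimension we build them from clean samples. In low dimension we build them from a convex body, using the Gaussian correlation inequality and the slicing theorem. The matching defenses come from Plünnecke's sumset inequality and from an explicit quadratic classifier.

## 2 Related Work

**Universal Perturbations.** Three lines of work are relevant. **1)** *Geometric conditions.* Small universal perturbations exist under assumptions on the decision regions (Moosavi-Dezfooli et al., 2018; Dohmatob et al., 2022). **2)** *Classifier-independent limits.* The bounds of Fawzi et al. (2018) and Shafahi et al. (2019) let the perturbation depend on the input. **3)** *Generalization.* Zeng et al. (2022) and Montasser et al. (2024) compare empirical and population risks under shared perturbations. We study how good the optimal risk itself can be.

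**Jamming.** A shared trigger is an oblivious jammer in an arbitrarily varying channel. The idea of adding another codeword is called symmetrization (Csiszár & Narayan, 1991). It gives accuracy at most $\frac12+\frac1{2K}$ at $R=1$. Adding several codewords gives list-decoding converses (Hughes, 1997; Hosseinigoki & Kosut, 2019). The Gaussian list-size threshold in the latter work corresponds to our term $1/R^2$, with $K$ sent to infinity first. Worst-case noise for two points on a line is also classical (Morris, 1980; Shamai & Verdú, 1992). To our knowledge, the optimal success probability as a joint function of $K$, $d$ and $R$ had not been determined.

**Differential Privacy.** Our attacker hides a label with additive noise, and $\log(KA)$ is a maximal leakage in the sense of Issa et al. (2020). Geometric noise and dummy messages are standard privacy tools (Ghosh et al., 2009; Ghazi et al., 2020).

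The closest work is that of Hardt & Talwar (2010). Their error rate for random linear queries has the same form as our two dimension-dependent terms. We borrow their norm-based noise and their dimension-halving recursion; see also Bhaskara et al. (2012). Two further steps are needed here. **1)** The attack must handle arbitrary class *distributions* with no additional logarithmic loss. **2)** Their lower bound iterates a pointwise likelihood-ratio bound, which our attacker need not satisfy. Plünnecke's inequality replaces that iteration.

## 3 Problem Formulation

**Attack model.** The label $Y$ is uniform on $[K]$, with $K\ge2$. Given $Y=y$, the input $X\in\mathbb R^d$ has law $\mu_y$. Inputs lie in a ball of radius $\chi$, and the attacker adds one vector $\delta$ with $\|\delta\|\le C_\delta$ to all of them. We center and rescale so that
$$\|X\|\le1,\qquad \|\delta\|\le R:=C_\delta/\chi .$$
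The norm is Euclidean unless stated otherwise.

**Defense goal.** A model is any measurable map $h$ from $\mathbb R^d$ to probability vectors on $[K]$. Its accuracy under $\delta$ is $\mathbb E\,h_Y(X+\delta)$, the probability that a label drawn from its output is correct. This includes deterministic classifiers and any preprocessing, such as clipping.

**Best-case minimax values.** We study the best robust accuracy and the best cross-entropy gain over the constant model:
$$A=\sup_{\mu_1,\dots,\mu_K}\ \sup_h\ \inf_{\|\delta\|\le R}\mathbb E\,h_Y(X+\delta),$$
$$G=\log K-\inf_{\mu_1,\dots,\mu_K}\ \inf_h\ \sup_{\|\delta\|\le R}\mathbb E\big[-\log h_Y(X+\delta)\big].$$
When the $\mu_y$ are the empirical laws of a balanced clean set, the inner problem in $G$ is the minimax of Zeng et al. with an unrestricted model. Upper bounds on $A$ and $G$ therefore apply to every architecture and every solver. Our lower bounds use finite datasets.

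Logarithms are natural. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only positive absolute constants.

## 4 Algorithm

**Two natural designs.** Isotropic Gaussian noise wastes its budget: on two antipodal points it has almost no effect until $R$ is of order $\sqrt d$. Adding $k$ independent clean inputs avoids this dependence on $d$. However, their class counts concentrate, so one extra input remains visible. On two antipodal points the defender keeps an advantage of order $k^{-1/2}$, whereas uniformly spread counts leave only order $k^{-1}$.

**Proposed algorithm.** We seek a trigger law $\nu$ such that
$$\mu_y*\nu\le\lambda\nu\qquad\text{for every }y,\tag{1}$$
as measures. Under such a trigger, no model has accuracy above $\lambda/K$. Geometric class counts achieve (1), because lowering a count by one changes its probability by a fixed factor. A rejection step then enforces the norm bound.

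> **Algorithm 1: Decoy trigger**
>
> **Input:** class laws $\mu_y$ with means $\bar x_y$. **Parameters:** $0<\rho<R$.
>
> 1. Let $m>0$ solve $Km(m+1)=\rho^2$.
> 2. Independently for each $y$, draw a geometric $N_y\in\{0,1,\dots\}$ with mean $m$, then draw $N_y$ inputs from $\mu_y$.
> 3. Let $\delta$ be the sum of all these inputs, minus $m\sum_y\bar x_y$.
> 4. Return $\delta$ with probability $(1-\|\delta\|/R)_+$. Otherwise go to step 2.

## 5 Theoretical Analysis

**Accuracy Bound in Every Dimension:**

**Theorem 1.** *For all $K\ge2$, $d\ge1$ and $R\ge1$,*
$$\log(KA)\asymp\min\Big\{\log\Big(1+\frac{\sqrt K}{R}\Big),\ \frac{\sqrt{d\log(4+K/d)}}{R},\ \frac dR\Big\}.$$

The three terms come from decoys, from log-concave noise adapted to the classes, and from uniform noise on the ball. None of these attacks depends on the model. For $d\ge K$ the first term determines the order, so further dimensions do not help the defender beyond constants. The proof is in Appendix A.3.

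**Sharp Accuracy Bound in High Dimension:** Define
$$g(\rho)=\frac{1+\sqrt{1+4\rho^2/K}}{2\rho^2},\qquad\text{so that}\qquad\frac1{\rho\sqrt K}\le g(\rho)\le\frac1{\rho^2}+\frac1{\rho\sqrt K}.$$

**Theorem 2.** *For every $d$ and $0<\rho<R$,*
$$A\le\Big(\frac1K+g(\rho)\Big)\Big(1+\frac1{R-\rho}\Big).\tag{2}$$
*For $d\ge K$ and $\rho>R$,*
$$A\ge\Big(\frac1K+g(\rho)\Big)\Big(1+\frac{g(\rho)}{1-R^2/\rho^2}\Big)^{-1}.\tag{3}$$
*Consequently, uniformly over $d\ge K$, as $\min\{K,R\}\to\infty$,*
$$A-\frac1K=\big(1+O(\min\{K,R\}^{-1/4})\big)\,g(R).$$

The advantage over guessing decays like $1/R^2$ until $R$ is about $\sqrt K$, and like $1/(R\sqrt K)$ afterwards. Algorithm 1 gives (2). One-hot data with the model $h_y(z)\propto(z_y+m)^2$ give (3). The proof is in Appendix A.2.

**Cross-Entropy Bound:**

**Theorem 3.** *For all $K\ge2$, $d\ge1$ and $R\ge1$,*
$$G\asymp\min\Big\{\log\Big(1+\frac K{R^2}\Big),\ \frac d{R^2}\Big\}.$$

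Once $R^2\gg\min\{K,d\}$, the constant model solves the minimax up to $o(1)$ on every balanced dataset. In this range, near-optimality for the objective implies nothing about clean accuracy. The proof is in Appendix A.4.

**Exact Bound over All Norms:**

**Theorem 4.** *Measure inputs and triggers in the same arbitrary norm. For every $R>0$,*
$$A\le\frac1K+\frac{1-1/K}{\lfloor R\rfloor+1}.$$
*For $K=2$, equality holds in every norm and dimension. For every $K$, equality holds in $\ell_1$ in the limit $d\to\infty$.*

In particular, no binary dataset is more robust than two antipodal points. The proof is in Appendix A.5.

## 6 Evaluation

We report no experiments. Table 1 evaluates the proved ceilings.

| $K$ | Any norm, $R=1$ | Any norm, $R=4$ | Any norm, $R=10$ | $\ell_2$, $R=10$ |
|---|---|---|---|---|
| 10 | 55.0 | 28.0 | 18.2 | 22.3 |
| 43 | 51.2 | 21.9 | 11.3 | 7.8 |
| 1000 | 50.1 | 20.1 | 9.2 | 2.7 |

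*Table 1: Upper bounds on robust accuracy in percent, rounded up. The last column uses (2) with $\rho=8$. The others use Theorem 4.*

The "Best Efforts" setting of Zeng et al. admits any image as a trigger, so the $R=1$ column applies to it for balanced classes. Their default $C_\delta=10$ is below the radius $\sqrt{3072}/2$ of the image cube, and with this radius our bounds do not restrict it.

## 7 Conclusion

We determined the best-case value of minimax backdoor unlearning for every budget at least as large as the data radius. In high dimension, the number of classes sets the largest meaningful budget, and a sum of clean inputs is an asymptotically optimal attack. The constants in Theorems 1 and 3 are not optimized. The exact Euclidean value for fixed $K\ge3$ remains open.

## A Appendix

Random triggers are always independent of $(X,Y)$.

### A.1 Domination

**Lemma 1.** *Fix the class laws and a model $h$.*

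*(a) If $\mu_y*\nu\le\omega$ for all $y$, where $\omega$ is a finite measure, then the average accuracy over $\delta\sim\nu$ is at most $\omega(\mathbb R^d)/K$.*

*(b) If $\nu$ satisfies (1) and $\mathbb E_\nu\|\delta\|\le\rho<R$, then some trigger of norm at most $R$ gives accuracy at most $\frac\lambda K\big(1+\frac1{R-\rho}\big)$.*

*Proof.* (a) The average accuracy is $\frac1K\sum_y\int h_y\,d(\mu_y*\nu)\le\frac1K\int\sum_yh_y\,d\omega$.

(b) Let $\varphi(z)=(R-\|z\|)_+$ and $a=\int\varphi\,d\nu\ge R-\rho$. The probability measure $\varphi\nu/a$ is supported in the ball of radius $R$. Since $\varphi(\delta)\le\varphi(x+\delta)+1$ for $\|x\|\le1$,
$$\mu_y*(\varphi\nu)\le(\varphi+1)(\mu_y*\nu)\le\lambda(\varphi+1)\nu .$$
Apply (a) with $\omega=\lambda(\varphi+1)\nu/a$, which has mass $\lambda(1+1/a)$. ∎

### A.2 Sharp Accuracy Bound (Theorem 2)

Let $Km(m+1)=\rho^2$ and $\lambda=1+1/m$. Then $g(\rho)=1/(Km)$ and $\lambda/K=1/K+g(\rho)$.

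**Step (I): The attack.** The sum of the decoys from class $y$ has law
$$\nu_y=(1-\lambda^{-1})\sum_{n\ge0}\lambda^{-n}\mu_y^{*n}.$$
Shifting the index gives $\mu_y*\nu_y\le\lambda\nu_y$. This inequality survives convolution and translation, so the centered version $\nu$ of $\nu_1*\dots*\nu_K$ satisfies (1). Since $N_y$ has mean $m$ and variance $m(m+1)$,
$$\mathbb E_\nu\|\delta\|^2=\sum_y\Big(m\,\mathbb E_{\mu_y}\|X-\bar x_y\|^2+m(m+1)\|\bar x_y\|^2\Big)\le Km(m+1)=\rho^2 .$$
Lemma 1(b) gives (2).

**Step (II): The defense.** Let class $y$ be the point $e_y$, and ignore coordinates beyond the first $K$. Set
$$h_y(z)=\frac{(z_y+m)^2}{\sum_j(z_j+m)^2},$$
with any value if the denominator vanishes. Fix $\|\delta\|\le R<\rho$. Put $u_j=\delta_j+m$ and $b=(\rho^2-R^2)/m$. Direct expansion gives
$$(u_y+1)^2=\lambda u_y^2+\frac{m(m+1)-\delta_y^2}{m}.$$
Summing over $y$ yields $\sum_y(u_y+1)^2\ge\lambda\|u\|^2+b$. Hence
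$$\sum_yh_y(e_y+\delta)\ge\frac{\sum_y(u_y+1)^2}{(\|u\|+1)^2}\ge\frac{\lambda\|u\|^2+b}{(\|u\|+1)^2}\ge\frac{\lambda}{1+\lambda/b}.$$
The last step is Cauchy–Schwarz in the form $(\|u\|+1)^2\le(\lambda\|u\|^2+b)(1/\lambda+1/b)$. Finally,
$$\frac\lambda b=\frac{m+1}{\rho^2-R^2}=\frac{g(\rho)}{1-R^2/\rho^2},$$
which gives (3).

**Step (III): Asymptotics.** Let $\varepsilon=\min\{K,R\}^{-1/4}$. Take $\rho=(1-\varepsilon)R$ in (2) and $\rho=R/\sqrt{1-\varepsilon}$ in (3). The function $\rho g(\rho)$ decreases and $\rho^2g(\rho)$ increases, so $g(\rho)=(1+O(\varepsilon))g(R)$ in both cases.

Relative to $g(\rho)$, the second factor in (2) adds at most $(K^{-1/2}+R^{-1})/\varepsilon$, because $g(\rho)\ge1/(R\sqrt K)$. The second factor in (3) subtracts at most $(1/K+g(\rho))/\varepsilon$. Both quantities are $O(\varepsilon)$. ∎

### A.3 Accuracy Bound in Every Dimension (Theorem 1)

Write $\Lambda=\log(KA)$ and $L=\log(4+K/d)$.

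#### A.3.1 Upper bound

We use four published results.

- **Gaussian correlation** (Royen, 2014). For a centered Gaussian measure $\gamma$ and closed, origin-symmetric convex sets $D_i$, we have $\gamma(\bigcap_iD_i)\ge\prod_i\gamma(D_i)$.
- **Blaschke–Santaló.** An origin-symmetric convex body $D\subset\mathbb R^n$ and its polar satisfy $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\le(C/n)^n$.
- **Slicing** (Klartag & Lehec, 2025). If $U$ is uniform on a convex body $T\subset\mathbb R^n$, then $\det\operatorname{Cov}(U)\le C^n\operatorname{vol}(T)^2$.
- **Prékopa.** Marginals of log-concave densities are log-concave.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. For any class laws and $0<\varepsilon\le L$, some law $\nu$ satisfies (1) with $\lambda=e^\varepsilon$ and has $\mathbb E_\nu\|\delta\|^2\le C_1dL/\varepsilon^2$.*

*Proof.* **Step (I): A sufficient condition.** Consider the closed, symmetric, convex set
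$$Q=\Big\{v:\int e^{|\langle v,x\rangle|}\,d\mu_y(x)\le e^\varepsilon\ \text{ for all }y\Big\},$$
with support function $\sigma_Q(x)=\sup_{v\in Q}\langle v,x\rangle$. Call a finite convex function $\Psi$ on $\mathbb R^d$ *admissible* if
$$\Psi(z+x)-\Psi(z)\le\sigma_Q(x)\qquad\text{for all }z,x.$$
Every subgradient $v$ of an admissible $\Psi$ satisfies $\langle v,\cdot\rangle\le\sigma_Q$, so it lies in $Q$. For a subgradient $v$ at $z$, convexity gives $e^{-\Psi(z-x)}\le e^{-\Psi(z)}e^{\langle v,x\rangle}$. Integrating against $\mu_y$ shows that any density proportional to $e^{-\Psi}$ satisfies (1) with $\lambda=e^\varepsilon$.

**Step (II): Sections of $Q$ are large.** We follow the Gaussian volume method of Gluskin (1988). Let $F$ be a subspace of dimension $n\ge1$. Put
$$L_n=\log(4+K/n),\qquad\beta^2=\frac{\varepsilon^2}{2L_n},\qquad p=\frac{\varepsilon}{\beta^2}\ge2,$$
and let $\xi\sim N(0,\beta^2I_F)$. By Jensen's inequality,
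$$\mathbb E\Big(\int e^{|\langle\xi,x\rangle|}d\mu_y(x)\Big)^p\le2e^{p^2\beta^2/2}.$$
By Markov's inequality, $\xi$ violates the $y$-th constraint of $Q$ with probability at most $2e^{-L_n}\le\min\{1/2,\,2n/K\}$. It therefore satisfies that constraint with probability at least $e^{-4n/K}$. Also, $\|\xi\|\le2\beta\sqrt n$ with probability at least $3/4$.

By Gaussian correlation, the convex body
$$D=\{v\in Q\cap F:\|v\|\le2\beta\sqrt n\}$$
has Gaussian measure at least $e^{-5n}$. The Gaussian density is at most $(2\pi\beta^2)^{-n/2}$, so $\operatorname{vol}(D)\ge(c\beta)^n$.

**Step (III): Small variance on half of $F$.** Let $Z$ have density $f\propto e^{-\sigma_D}$ on $F$. Then $Z$ is distributed as $rU$, where $r\sim\mathrm{Gamma}(n+1,1)$ and $U$ is independent and uniform on the polar $D^\circ\subset F$. Its covariance is $\Sigma=(n+1)(n+2)\operatorname{Cov}(U)$. Slicing, Blaschke–Santaló and Step (II) give
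$$\det(\beta^2\Sigma)\le C^n.$$

Let $v_i$ be orthonormal eigenvectors of $\beta^2\Sigma$, with eigenvalues $\tau_i$. Integration by parts gives $\mathbb E[\langle Z,v_i\rangle\,\partial_{v_i}\sigma_D(Z)]=1$. By Cauchy–Schwarz,
$$\sum_i\frac{\beta^2}{\tau_i}\le\mathbb E\|\nabla\sigma_D(Z)\|^2\le4\beta^2n .$$
Thus $\sum_i(\log\tau_i+1/\tau_i)\le Cn$. Each summand is positive, so at least half of the $\tau_i$ are bounded by an absolute constant.

Let $F'$ be the span of the corresponding eigenvectors, and let $e^{-\Psi'}$ be the marginal of $f$ on $F'$. This marginal is centered and has second moment $O(n/\beta^2)=O(nL_n/\varepsilon^2)$. By Prékopa's theorem, $\Psi'$ is convex.

Write $P_F$ for orthogonal projection. Subadditivity of $\sigma_D$ and the inclusion $D\subset Q\cap F$ give $f(z+P_Fx)\ge e^{-\sigma_Q(x)}f(z)$. Integrating over the orthogonal complement of $F'$ in $F$ shows that $\Psi'\circ P_{F'}$ is admissible.

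**Step (IV): Recursion.** Start with $F_0=\mathbb R^d$. Apply Step (III) to $F_j$ to obtain $F_j'$ and $\Psi_j$, and let $F_{j+1}$ be the orthogonal complement of $F_j'$ in $F_j$. Then $\dim F_j\le2^{-j}d$, so the process ends with an orthogonal decomposition of $\mathbb R^d$.

Let $w_j=2^{-j/4}/7$, so that $\sum_jw_j\le1$. Draw independent $\delta_j\sim e^{-\Psi_j}$ and set $\delta=\sum_j\delta_j/w_j$. The density of $\delta$ is proportional to $e^{-\Psi}$, where
$$\Psi(z)=\sum_j\Psi_j(w_jP_{F_j'}z).$$
This function is admissible because $\sum_jw_j\le1$. Since $nL_n$ increases with $n$,
$$\mathbb E\|\delta\|^2\lesssim\varepsilon^{-2}\sum_{j\ge0}2^{j/2}\,2^{-j}d\,(L+j)\lesssim dL/\varepsilon^2 .\qquad∎$$

We now bound $\Lambda$ by each of the three terms.

- **First term.** Inequality (2) with $\rho=R/2$ gives $KA\le(1+2\sqrt K/R)^3$. Hence $\Lambda\le6\log(1+\sqrt K/R)$.
- **Second term.** Put $\varepsilon=2\sqrt{C_1dL}/R$. If $\varepsilon\le L$, Lemmas 2 and 1(b) give $\Lambda\le\varepsilon+2/R\lesssim\sqrt{dL}/R$. If $\varepsilon>L$, the first bound gives
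$$\Lambda\lesssim\log\big(1+\sqrt{K/d}\big)+\log\big(1+\sqrt d/R\big)\le L+\sqrt d/R\lesssim\sqrt{dL}/R .$$
- **Third term.** Let $\nu$ be uniform on the ball of radius $R$. Every $\mu_y*\nu$ is dominated by the measure with the same constant density on the ball of radius $R+1$. Lemma 1(a) gives $\Lambda\le d\log(1+1/R)\le d/R$.

#### A.3.2 Lower bound

**Lemma 3.** *Let $x_1,\dots,x_K$ be rational points in the unit ball. There is a finite set $E_0$ in the ball of radius $2R$ such that*
$$KA\ge\min_\nu\sum_z\max_y\nu(z-x_y),\qquad G\ge\min_\nu I(Y;x_Y+\delta),$$
*where $\nu$ ranges over laws on $E_0$ and $\delta\sim\nu$.*

*Proof.* Let class $y$ be the point $x_y$. Choose a grid $\eta\mathbb Z^d$ containing all the $x_y$, with $\eta\sqrt d\le R$. Let $E_0$ be its points of norm at most $2R$.

The model first rounds its input down to the grid. This turns $x_y+\delta$ into $x_y+\delta'$, where $\delta'\in E_0$ depends only on $\delta$. The attacker now has finitely many moves, and both losses are convex in the model. By the minimax theorem, the value is that of the best response to the least favorable $\nu$. That response has accuracy $\frac1K\sum_z\max_y\nu(z-x_y)$, or cross-entropy $H(Y\mid x_Y+\delta)$. ∎

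**Lemma 4.** *There is $c_0>0$ with the following property. For an integer $1\le s\le K/2$, let $q=\lfloor K/s\rfloor$ and $b_s=\min\{d,\,s\log(K/s)\}$. There are rational points $x_{j,i}$ in the unit ball, indexed by $j\in[s]$ and $i\in[q]$, such that*
$$\sup_z\Pr\big[\|S-z\|\le c_0\sqrt s\big]\le e^{-c_0b_s}.$$
*Here $S=\sum_jx_{j,I_j}$, and the $I_j$ are independent and uniform on $[q]$.*

*Proof.* Draw the points independently and uniformly from $\{\pm1\}^d/\lceil\sqrt d\rceil$. Let $S'$ be a second sum with fresh indices. The two index sequences differ in fewer than $s/8$ places with probability at most
$$q^{-s}\sum_{k<s/8}\binom skq^k\le2^{0.55s}q^{-7s/8}\le q^{-s/4}.$$

Condition on sequences that differ in $k\ge s/8$ places. The coordinates of $\lceil\sqrt d\rceil(S-S')$ are then independent sums of $2k$ random signs. By the Paley–Zygmund inequality, each has square at least $k$ with probability at least $1/12$. By Hoeffding's inequality, at least $d/24$ coordinates do so, except with probability $e^{-d/288}$. In that case $\|S-S'\|^2\ge s/768$.

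Hence some choice of points satisfies
$$\Pr\big[\|S-S'\|\le\sqrt s/30\big]\le1-(1-q^{-s/4})(1-e^{-d/288})\le e^{-cb_s}.$$
The last step uses $\log q\ge\frac12\log(K/s)$ and $b_s\ge\log2$. For any $z$, the square of $\Pr[\|S-z\|\le\sqrt s/60]$ is at most the left side. ∎

We also use **Plünnecke's inequality** (see Petridis, 2012). Let $E,M$ be finite nonempty subsets of an abelian group with $|E+M|\le\lambda|E|$. Then for every $n$ there is a nonempty $E'\subset E$ with $|E'+nM|\le\lambda^n|E'|$, where $nM$ is the $n$-fold sumset.

**Step (I): A good attack gives a slowly growing set.** Fix an integer $1\le s\le\min\{R^2,K/2\}$. Let $M$ be the set of points from Lemma 4. Assign a point of $M$ to each class, using every point.

Let $\nu$ attain the first minimum in Lemma 3, and put $E_t=\{z:\nu(z)>t\}$. Then
$$\int_0^\infty|E_t|\,dt=1,\qquad\int_0^\infty|E_t+M|\,dt=\sum_z\max_y\nu(z-x_y)\le KA .$$
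So some nonempty $E\subset E_0$ has $|E+M|\le KA\,|E|$.

**Step (II): Bounded sets must grow.** Take a maximal subset of the support of $S$ with pairwise distances greater than $c_0\sqrt s$. The balls of this radius around its points cover the support. By Lemma 4, it has at least $e^{c_0b_s}$ points.

Multiply these points by $a=\lceil4R/(c_0\sqrt s)\rceil$. We obtain a set $P\subset nM$ with pairwise distances greater than $4R$, where $n=as\lesssim R\sqrt s$ because $s\le R^2$.

The set $E'$ from Plünnecke's inequality has diameter at most $4R$, so its translates by points of $P$ are disjoint. Therefore
$$|P|\,|E'|\le|E'+nM|\le(KA)^n|E'|,$$
and
$$\Lambda\gtrsim\frac{\min\{d,\,s\log(K/s)\}}{R\sqrt s}.\tag{4}$$

**Step (III): Choice of $s$.** If $\log K>d$, take $s=1$ to get $\Lambda\gtrsim d/R$.

Otherwise let $s\ge1$ be the largest integer satisfying $s\le R^2$, $s\le K/2$ and $s\log(K/s)\le d$. Then (4) reads $\Lambda\gtrsim\sqrt s\log(K/s)/R$. The integer $s+1$ violates one of the three constraints.

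- If $s+1>R^2$, then $s>R^2/2$. Hence $\Lambda\gtrsim\max\{\log2,\log(K/R^2)\}\gtrsim\log(1+\sqrt K/R)$.
- If $s+1>K/2$, then $s>K/4$. Hence $\Lambda\gtrsim\sqrt K/R\ge\log(1+\sqrt K/R)$.
- If $(s+1)\log\frac K{s+1}>d$, then $s\log(K/s)>d/2$. Also $s\le\min\{2d,K/2\}$, so $\log(K/s)\gtrsim L$. Hence $\Lambda\gtrsim\sqrt{dL}/R$.

In every case, $\Lambda$ is at least a constant times one of the three terms. This proves Theorem 1. ∎

### A.4 Cross-Entropy Bound (Theorem 3)

#### A.4.1 Upper bound

Under a random trigger, every model has average cross-entropy at least $\log K-I(Y;Z)$, where $Z=X+\delta$. We give two trigger laws with $\mathbb E\|\delta\|\le R/2$, and then enforce the norm bound. For both we use $I(Y;Z)\le\max_y\mathrm{KL}(\mu_y*\nu\,\|\,\nu)$.

- For $\nu=N\big(0,\frac{R^2}{4d}I\big)$, convexity of the divergence gives $I(Y;Z)\le2d/R^2$.
- For the second law, run steps 2 and 3 of Algorithm 1 with Poisson counts of mean $m=R^2/(4K)$. Then $\mathbb E\|\delta\|^2\le Km=R^2/4$. Data processing and Jensen's inequality give
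$$I(Y;Z)\le\mathrm{KL}(N_y+1\,\|\,N_y)=\mathbb E\log\frac{N_y+1}{m}\le\log\Big(1+\frac{4K}{R^2}\Big).$$

Let $\varphi(z)=(1-\|z\|/R)_+$ and $\psi=\varphi+1/R\le2$. Draw a bit $B$ that equals $1$ with probability $\varphi(\delta)^2/8$. Then $\Pr[B=1]\ge1/32$, and $B=1$ implies $\|\delta\|\le R$.

Since $\psi(Z)-2/R\le\varphi(\delta)\le\psi(Z)$, the numbers $a=\varphi(\delta)^2/8$ and $b=\psi(Z)^2/8\le1/2$ satisfy $|a-b|\le\psi(Z)/(2R)$. As $b$ is a function of $Z$,
$$I(Y;B\mid Z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\mathbb E\frac{(a-b)^2}{b(1-b)}\le\frac4{R^2}.$$
The pair $(\delta,B)$ is independent of $(X,Y)$, so
$$\tfrac1{32}\,I(Y;Z\mid B=1)\le I(Y;Z,B)\le I(Y;Z)+4/R^2 .$$
The law of $\delta$ given $B=1$ is a valid trigger law. For $R\ge1$, the term $4/R^2$ is absorbed by either bound above.

#### A.4.2 Lower bound

We apply Lemma 3. Suppose that $s$ disjoint blocks of labels have equal size and together cover at least half of the labels. Assign the remaining labels to the origin. Let $U_j$ be the point of a uniform label from block $j$. Conditioning on the block gives
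$$I(Y;x_Y+\delta)\ge\frac1{2s}\sum_{j=1}^sI(U_j;U_j+\delta).\tag{5}$$
Let $s_0=\lceil(2R/c_0)^2\rceil$, so that $s_0\asymp R^2$.

**Case $K\ge2s_0$.** Use the blocks of Lemma 4 with $s=s_0$. Take the $U_j$ independent, with sum $S$. As in Kaimanovich & Vershik (1983), telescoping and data processing give
$$I(S;S+\delta)=H(S+\delta)-H(\delta)=\sum_jI(U_j;\delta+U_1+\dots+U_j)\le\sum_jI(U_j;U_j+\delta).$$
The variables $S$ and $S+\delta$ are always within distance $2R\le c_0\sqrt s$. Under the product of their marginals, this event has probability at most $e^{-c_0b_s}$. Hence $I(S;S+\delta)\ge c_0b_s$, and (5) gives
$$G\gtrsim\min\{d/s_0,\ \log(K/s_0)\}\gtrsim\min\{d/R^2,\ \log(1+K/R^2)\}.$$

**Case $K<2s_0$.** Take $s=\min\{\lfloor K/2\rfloor,d\}$ blocks of size $2\lfloor K/(2s)\rfloor$. Put half of block $j$ at $e_j$ and half at $-e_j$. Write $U_j=Ve_j$ for a uniform sign $V$, and let $W=V+\delta_j$. Pinsker's inequality and Cauchy–Schwarz give
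$$I(U_j;U_j+\delta)\ge\tfrac12\,\mathbb E\big(\mathbb E[V\mid W]\big)^2\ge\frac{(\mathbb E\,VW)^2}{2\,\mathbb EW^2}=\frac1{2(1+\mathbb E\delta_j^2)} .$$
Since $\sum_j\mathbb E\delta_j^2\le4R^2$, convexity and (5) yield $G\ge\frac14(1+4R^2/s)^{-1}$. Here $s\le K\lesssim R^2$, so $G\gtrsim\min\{K,d\}/R^2$, which suffices. ∎

### A.5 Exact Bound over All Norms (Theorem 4)

Let $k=\lfloor R\rfloor$.

**Step (I): Upper bound.** Let $\mathcal N_k$ be the set of vectors $N\in\mathbb Z_{\ge0}^K$ with sum $k$, and write $\mu^{*N}=\mu_1^{*N_1}*\dots*\mu_K^{*N_K}$. Define
$$\nu=\frac1{|\mathcal N_k|}\sum_{N\in\mathcal N_k}\mu^{*N},\qquad\omega=\frac1{|\mathcal N_k|}\sum_{N\in\mathcal N_{k+1}}\mu^{*N}.$$
By the triangle inequality, $\nu$ is supported in the ball of radius $k$. The map $N\mapsto N+e_y$ is injective, so $\mu_y*\nu\le\omega$. The mass of $\omega$ is
$$\binom{k+K}{K-1}\Big/\binom{k+K-1}{K-1}=\frac{k+K}{k+1}.$$
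Lemma 1(a) gives the bound.

**Step (II): Two classes.** Let the classes be $\pm u$ with $\|u\|=1$. Choose a linear functional $\ell$ of norm one with $\ell(u)=1$. On input $z$, predict the positive class with probability
$$\frac1{k+1}\Big\lfloor\frac{\ell(z)+R+1}2\Big\rfloor .$$
This lies in $[0,1]$ whenever $|\ell(z)|\le R+1$. For every allowed $\delta$, its values at $\delta+u$ and $\delta-u$ differ by exactly $1/(k+1)$. The accuracy is therefore $\frac12+\frac1{2(k+1)}$.

**Step (III): Any number of classes in $\ell_1$.** Let $J=\lfloor d/K\rfloor$, and let each class be uniform on its own $J$ basis vectors. Ignore unused coordinates. Choose $\eta\in(0,1/2)$ with $(k+1)(1-\eta)>R$. Call a coordinate *lit* if it exceeds $1-\eta$. The model returns the class of a uniformly chosen lit coordinate, or any label if there is none.

A trigger with $\|\delta\|_1\le R$ lights $k'\le k$ coordinates, of which $n_y$ belong to class $y$. At most $R/\eta$ coordinates have $|\delta_i|\ge\eta$. An input from class $y$ at any other coordinate lights exactly one more, and it is classified correctly with probability $(1+n_y)/(k'+1)$. The accuracy is therefore at least
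$$\frac{1+k'/K}{k'+1}-\frac R{\eta KJ}\ \ge\ \frac1K+\frac{1-1/K}{k+1}-\frac R{\eta KJ}.$$
Letting $d\to\infty$ completes the proof. ∎
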